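# The Many-Armed-Bandit Problem With Time-Invariant Finite Memory and Arbitrary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the order of growth, in the number of arms K, of the memory that a bandit automaton needs when its outcomes obey no statistical law. The outcomes form an arbitrary binary table, fixed before play begins. The automaton has m states and no clock, may randomize, and sees only the outcome of the arm it plays. Its expected long-run proportion of successes must come within ε of that of the best arm, for every table. For K ≥ 2 and ε ≤ 1/50, the least such m lies between K ln K/(200ε) and ε^{−c}K ln K, where c is an absolute constant. The lower bound already holds for independent coins. Thus, for fixed ε, dropping all statistical assumptions costs only a constant factor in the number of states. For fixed ε, moreover, O(K ln K) states suffice to reach this accuracy after O(K^{1+ε}) trials, whereas K trials are needed even with unlimited memory. The automata store one arm at a time.

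## I. Introduction

Imagine a row of K slot machines whose owner has decided in advance which machines will pay on which trials. A player chooses one machine per trial and learns only whether that machine paid. She would like to do nearly as well as the best single machine. How much must she remember?

Cover and Hellman [1] answered the corresponding question for two experiments with known distributions and scrambled labels. They measured memory by the number of states of a time-invariant automaton, so that counters and clocks are charged for along with everything else. We keep their measure of memory and remove the assumptions on the outcomes.

Let $y_t(i)\in\{0,1\}$ be the outcome of arm $i\in\{1,\dots,K\}$ at trial $t$, where $K\ge2$. We call $y$ the *table*. It is arbitrary, but it does not react to the player. An automaton in state $S_{t-1}\in\{1,\dots,m\}$ chooses an arm $i_t$ and a new state by

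$$i_t=\phi(S_{t-1}),\qquad S_t=\psi(S_{t-1},i_t,y_t(i_t)). \tag{1}$$

The functions $\phi,\psi$ and the initial state may be randomized, but the functions may not depend on $t$. As in [1], there is no charge for the transition probabilities, however small. The regret over $T$ trials is

$$\mathrm{Reg}_T=\max_i\frac1T\sum_{t=1}^Ty_t(i)-E\,\frac1T\sum_{t=1}^Ty_t(i_t). \tag{2}$$

An automaton is *$(\epsilon,T_0)$-good* if $\mathrm{Reg}_T\le\epsilon$ for every table and every $T\ge T_0$. Let $m^*(K,\epsilon)$ be the least number of states of an automaton that is $(\epsilon,T_0)$-good for some $T_0$.

Our main result (Theorems 1 and 3) is that, for an absolute constant $c$ and all $0<\epsilon\le1/50$,

$$\frac{K\ln K}{200\,\epsilon}\le m^*(K,\epsilon)\le\frac{K\ln K}{\epsilon^{c}}. \tag{3}$$

The memory required is therefore

$$\log_2K+\log_2\ln K+O(\log(1/\epsilon))$$

bits. The first term is the cost of naming one arm.

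Small automata often pay for their size with very long learning times. Theorem 4 shows that, in terms of $K$, this price can be almost entirely avoided. For each $\epsilon$ there is a constant $C_\epsilon$ such that $C_\epsilon K\ln K$ states suffice with $T_0=C_\epsilon K^{1+\epsilon}$.

The difficulty is that the table can be tailored to the automaton. The best arm turns up only once in about $K$ random draws, so it must be kept far longer than a typical arm is examined. Other arms can imitate it during the examination and fail afterwards. Yet an arm cannot simply be discarded when it fails, since all arms may be failing together, and $K\ln K$ states leave no room to store a second arm for comparison. Our automata overcome this by working on many time scales.

## II. History of the Problem

Bandit problems with limited memory go back to Robbins [2] and Tsetlin [3]. The exact solution in [1] rests on the theory of finite-memory hypothesis testing in [4]. A free clock changes the problem greatly [5]. Liau, Price, Song, and Yang [6] treated many independent coins with a constant number of machine words, and Liu and Halpern [7] studied probabilistic automata for the same setting.

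Regret on arbitrary sequences was introduced by Hannan [8]. Auer, Cesa-Bianchi, Freund, and Schapire [9] obtained nearly optimal regret with bandit feedback, using one weight for each arm. Finite-state prediction of individual binary sequences was studied by Meron and Feder [10]. Lu and Lu [11] considered $K$ actions and gave algorithms whose number of states is exponential in $K$. They also gave an exponential lower bound which, as the results cited next show, does not extend to machines with randomized transitions.

Following Srinivas, Woodruff, Xu, and Zhou [12] and Peng and Zhang [13], Peng and Rubinstein [14] obtained small regret with polylog$(KT)$ bits when all outcomes are observed. They also showed that roughly $\sqrt K$ bits are needed if the outcomes may react to the player's past choices. Some restriction like our fixed table is therefore essential.

With bandit feedback, Xu and Zhao [15] reduced the memory to a fractional power of $K$. Braverman, Garg, Wang, Woodruff, and Zhou [16] and Brukhim, Cesa-Bianchi, and Ciliberto [17] reduced it to polylog$(KT)$ bits; see also [18]. For fixed $\epsilon$, these bounds amount to $2^{\mathrm{polylog}\,K}$ states. The present paper replaces that by the optimal order $K\ln K$. The learning times in [16], [17] depend much more favorably on $\epsilon$ than ours do.

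Several of our tools are borrowed.

- That a bounded sequence is nearly steady on most time scales is due to Drucker [19]. Related facts are used in [17] and [20].
- Mixing learners that run at different speeds is the basis of the swap-regret algorithms in [21], [22].
- The reweighting in Section IV has the form of Cover's portfolio iteration [23].
- The counter in Section V is a variant of Morris's [24].
- Keeping a sampled arm until it falls behind a benchmark, and studying the times from which the best arm would never be evicted, are ideas found in [12]–[14].

The new ingredients are a reweighting that proceeds from one time scale to the next, and a recursion over time scales in which only one arm is ever stored.

## III. Finite-State Machines

Write $\alpha_x(i)$ for the probability of playing arm $i$ in state $x$, and $P_{xz}(i,y)$ for the probability of moving from $x$ to $z$ after arm $i$ yields $y$.

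By conditioning, a guarantee for all tables also holds for any random table that is independent of the automaton's randomization. In particular, outcomes in $[0,1]$ are covered, by replacing each with a random bit of the same mean.

This section bounds the number of states from below. The likelihood-ratio argument of [1], [4] shows that on the order of $(\ln K)/\epsilon$ states are needed to single out one given arm. We must show that different arms cannot share this cost.

### Theorem 1

Let $0<\epsilon\le1/50$. Every $(\epsilon,T_0)$-good automaton satisfies

$$m\ge\frac{K\ln K}{200\,\epsilon},\qquad T_0\ge K. \tag{4}$$

The bound on $m$ uses only the long-run performance on independent coins of constant bias.

*Proof:* For the second bound, let a uniformly chosen arm always pay and the others never pay. The probability of having played it by trial $t$ is at most $t/K$. Hence $\epsilon\ge1-(T_0+1)/(2K)$, which gives $T_0\ge K$.

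For the first bound put $\Delta=25\epsilon\le1/2$. Under $H_0$ all arms are fair coins. Under $H_i$ arm $i$ has bias $(1+\Delta)/2$ and the others are fair. The long-run proportion of plays of $i$ under $H_i$ must be at least $1-2\epsilon/\Delta=0.92$.

Add a small probability of resetting to the initial distribution after each trial, and delete unreachable states. The chain is then irreducible under every hypothesis. Its stationary probability of playing $i$ is an Abel mean of the original probabilities. Under $H_i$ it is therefore at least $0.9$, if the reset probability is small enough. Let $\mu^0,\mu^i$ be the stationary distributions.

Form a directed multigraph with an edge $e$ from $x_e=x$ to $z_e=z$ for each possible transition $(x,a,y,z)$. Give it the label $a$ and the weight

$$c_e=\tfrac12\,\mu^0(x)\,\alpha_x(a)\,P_{xz}(a,y).$$

These weights are *balanced*: inflow equals outflow at each vertex. Let $R_e$ be the effective resistance between the ends of $e$ in the undirected network with conductances $c_e$. We use two classical facts [25], [26]. For any function $V$ on the vertices,

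$$(V(z_e)-V(x_e))^2\le R_e\sum_{e'}c_{e'}(V(z_{e'})-V(x_{e'}))^2. \tag{5}$$

Also, by Foster's theorem, $\sum_ec_eR_e$ is one less than the number of vertices. If $W_i$ is the sum of $c_eR_e$ over the edges labeled $i$, then

$$\sum_iW_i\le m-1. \tag{6}$$

Fix $i$ and let $\lambda(x)=\mu^i(x)/\mu^0(x)$. We shall prove

$$\ln(\lambda_{\max}/\lambda_{\min})-1\le4\Delta W_i. \tag{7}$$

Let $l_e$ be the likelihood ratio of the observation on $e$. It is $1\pm\Delta$ on edges labeled $i$ and $1$ elsewhere. Stationarity under $H_i$ says that the weights $c_el_e\lambda(x_e)$ are balanced too.

Take $\lambda_{\min}<b\le\lambda_{\max}$ and put $g=\min(\lambda,b)$. Merge all states with $\lambda\ge b$ into one vertex $U$. Both sets of weights remain balanced, and $\lambda(x_e)$ will still denote the value before merging. On the merged graph define

$$(\mathcal Lg)(v)=\sum_{e:\,z_e=v}c_e\,(g(v)-g(x_e)),\qquad \chi_e=1_{z_e}-1_{x_e}.$$

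The first balance gives $\mathcal Lg=-\sum_ec_eg(x_e)\chi_e$. Adding the second gives

$$\mathcal Lg=\sum_ec_ed_e\chi_e,\qquad d_e=l_e\lambda(x_e)-g(x_e). \tag{8}$$

By irreducibility, the kernel of $\mathcal L$ consists of the constants and its range consists of the functions with sum zero. Let $\mathcal LV_e=\chi_e$. By the maximum principle, $V_e$ is largest at $z_e$ and smallest at $x_e$. By balance,

$$V_e(z_e)-V_e(x_e)=\sum_vV_e(v)(\mathcal LV_e)(v)=\tfrac12\sum_{e'}c_{e'}(V_e(z_{e'})-V_e(x_{e'}))^2 .$$

Applying (5) to $V_e$, viewed as a function on the original states, shows that its oscillation is at most $2R_e$.

Let $o$ be a state at which $\lambda$ is smallest. From (8),

$$b-\lambda_{\min}=\sum_ec_ed_e\,(V_e(U)-V_e(o)).$$

An edge that starts in $U$ and has $d_e\ge0$ contributes a nonpositive term. This covers all edges from $U$ not labeled $i$, and all edges with $\lambda(x_e)\ge2b$. An edge that starts outside $U$ and is not labeled $i$ has $d_e=0$. Every remaining edge is labeled $i$ and has $|d_e|\le\Delta\lambda(x_e)$. Hence

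$$b-\lambda_{\min}\le2\Delta\sum_{e\text{ labeled }i,\ \lambda(x_e)<2b}c_eR_e\,\lambda(x_e).$$

Divide by $b^2$ and integrate from $\lambda_{\min}$ to $\lambda_{\max}$. Since $\int_{\lambda/2}^\infty\lambda b^{-2}db=2$, this proves (7).

Finally, let $\nu_i$ be the stationary probability of playing $i$ under $H_0$. Then $\lambda_{\max}\nu_i\ge0.9$ and $\lambda_{\min}(1-\nu_i)\le0.1$. At least half of the arms have $\nu_i\le1/(\lfloor K/2\rfloor+1)$. For these arms $\lambda_{\max}/\lambda_{\min}\ge9\lfloor K/2\rfloor\ge3K$, so (7) gives $W_i\ge(\ln K)/(4\Delta)$. Substitution in (6) yields (4). ∎

## IV. A Class of Automata With Many Time Scales

We begin with a simple automaton whose size is within a factor $O((\ln K)/\epsilon)$ of the lower bound. It will also be a component of the later constructions.

Fix an integer $n\ge1$ and a small $\delta$ whose reciprocal is an integer. For $1\le j\le n$ put

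$$a_j=\delta^{3j-2},\qquad N_j=\delta^{-(3j-1)},\qquad b_j=\delta^{3j},$$

and let $N_0=b_0=1$. Thus $1/b_{j-1}\ll1/a_j\ll N_j\ll1/b_j$.

The states are the triples $(J,j,i)$ with $1\le j\le J\le n$ and $1\le i\le K$. We call $J$ the *ceiling* and $j$ the *level*. Initially $J$ and $i$ are independent and uniform, and $j=1$. In state $(J,j,i)$ the automaton plays $i$, observes $y$, and moves as follows.

1. With probability $a_j$ it *drops* the arm and goes to $(J,1,i')$, with $i'$ uniform.
2. Otherwise, if $j<J$, it *promotes* the arm to $(J,j+1,i)$ with probability $b_j(1+y)/2$.
3. In all other cases it stays where it is.

### Theorem 2

This automaton has $Kn(n+1)/2$ states. If $\delta$ is small enough in terms of $K$ and $n$, it is $(4\ln K/n,\,T_0)$-good for some $T_0$.

In this section $o(1)$ and $O(\cdot)$ refer to $\delta\to0$ with $K,n$ fixed. They are uniform in the table, the times, and the starting state.

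At a cost of $O(N_n/T)$ in regret, assume that $N_n$ divides $T$. Extend the first $T$ rows of the table periodically to all integer times, and let $\langle\cdot\rangle$ denote the average over a period. Put $w_t(i)=(1+y_t(i))/2$. Starting from $p_0(t,i)=1/K$, define $q_j$ and $p_j$ as the unique bounded solutions of

$$q_j(t,i)=a_jp_{j-1}(t,i)+(1-a_j)q_j(t-1,i), \tag{9}$$

$$p_j(t,i)=b_jw_t(i)q_j(t,i)+(1-b_jZ_j(t))\,p_j(t+1,i), \tag{10}$$

where $Z_j(t)=\sum_iw_t(i)q_j(t,i)\in[1/2,1]$.

Here $q_j$ is a weighted average of past values of $p_{j-1}$, and $p_j$ is a weighted average of future values of $wq_j/Z_j$. So these are periodic probability vectors with entries at least $2^{-n}/K$. It follows that $\ln q_j$ and $\ln p_j$ are bounded, and change by $O(a_j)$ and $O(b_j)$ per trial, respectively.

### Lemma 1

Start the automaton at time $s$ at a level at most $j$.

(a) If $J=j$ and $t\ge s+N_j$, it is at level $j$ with arm $i$ at time $t$ with probability $q_j(t,i)+o(1)$.

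(b) If $J>j$, it reaches level $j+1$ in expected time $O(1/b_j)$, and its arm on first arrival is $i$ with probability $p_j(s,i)+o(1)$.

*Proof:* We use induction on $j$. After a fresh start at time $u$, the climb to level $j$ takes expected time $O(1/b_{j-1})$ and delivers an arm with law $p_{j-1}(u,\cdot)+o(1)$. This is trivial for $j=1$, and otherwise it is (b) for $j-1$. The time bound holds from any state below level $j$.

For (a), mark each trial independently with probability $a_j$, and let a mark cause a drop if the level is $j$. Choose an integer $\ell$ with $1/b_{j-1}\ll\ell\ll1/a_j$. At any given time from $s+\ell$ on, the level is $j$ with probability $1-o(1)$. Indeed, with that probability the preceding $\ell$ trials contain no mark and suffice for the climb.

Let the last mark before trial $t$ fall on trial $t-1-d$. Then $d$ has probabilities $a_j(1-a_j)^d$, and $\ell\le d<N_j-\ell$ with probability $1-o(1)$. Given such a $d$, with probability $1-o(1)$ the mark causes a drop and the new climb ends by time $t$. The arm then has law $p_{j-1}(t-d,\cdot)+o(1)$. Averaging over $d$ gives $q_j(t,\cdot)+o(1)$.

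For (b), the process agrees with that in (a) until the first promotion from level $j$. Generate promotion opportunities independently with probability $b_j$ per trial, and condition on their times. Suppose an opportunity at time $t$ comes more than $N_j$ trials after the previous one, or after $s$ if it is the first. By (a) and the Markov property, given that no promotion from level $j$ has yet occurred, it promotes arm $i$ with probability $w_t(i)q_j(t,i)+o(1)$.

For fixed $k$, the first $k$ opportunities are spaced in this way with probability $1-o(1)$. They all fail with probability at most $2^{-k}+o(1)$. The law of the promoted arm is therefore within $o(1)$ of its law when the opportunities act independently with probabilities $w_t(i)q_j(t,i)$. That law solves (10).

Finally, any stretch of $1/b_j$ trials contains a promotion with probability bounded away from zero, as one sees by considering the first opportunity in its second half. This gives the time bound. ∎

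*Proof of Theorem 2:* Evaluate $w,p_j,q_j$ at the best arm, and omit the arm from the notation. Let $u_j$ be the result of averaging $w$ over consecutive blocks of length $N_j$. Put $H_j=\langle u_j\ln u_j\rangle$, so that $-\frac12\ln2\le H_j\le0$.

Apply concavity of the logarithm to (10), with weights $b_jw_t$ and $1-b_jw_t$:

$$\ln p_j(t)\ge b_jw_t\ln q_j(t)+(1-b_jw_t)\ln p_j(t+1)+b_j(w_t-Z_j(t))-O(b_j^2).$$

Averaging and dividing by $b_j$ gives

$$\langle w\ln p_j\rangle\ge\langle w\ln q_j\rangle+\langle w-Z_j\rangle-o(1). \tag{11}$$

Next write $u=u_{j-1}$ and $v=u_j$. Apply concavity to (9), with weights $a_ju_t/v_t$ and $1-a_ju_t/v_t$, and multiply by $v_t/a_j$:

$$\frac{v_t}{a_j}\ln\frac{q_j(t)}{q_j(t-1)}\ge u_t\ln\frac{p_{j-1}(t)}{q_j(t-1)}-u_t\ln\frac{u_t}{v_t}+u_t-v_t-O(a_j).$$

The left side telescopes on each block of length $N_j$, so its average is $O(1/(a_jN_j))=o(1)$. Since the blocks are nested, $\langle u\rangle=\langle v\rangle$ and $\langle u\ln(u/v)\rangle=H_{j-1}-H_j$. Both $\ln p_{j-1}$ and $\ln q_j$ vary by $o(1)$ on a block of length $N_{j-1}$, so $u$ may be replaced by $w$ in the average of the first term on the right. Thus

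$$\langle w\ln q_j\rangle\ge\langle w\ln p_{j-1}\rangle-(H_{j-1}-H_j)-o(1). \tag{12}$$

Add (11) and (12) over $j$. Because $\langle w\ln p_0\rangle\ge-\ln K$ and $\langle w\ln p_n\rangle\le0$,

$$\sum_{j=1}^n\langle w-Z_j\rangle\le\ln K+\tfrac12\ln2+o(1).$$

By Lemma 1(a), the expected proportion of successes with ceiling $j$ is $2\langle Z_j\rangle-1+o(1)+O(N_n/T)$. That of the best arm is $2\langle w\rangle-1$. The ceiling is uniform, so

$$\mathrm{Reg}_T\le\frac{3\ln K}{n}+o(1)+O(N_n/T).\qquad∎$$

### Remark

Inequality (11) says that regret on one time scale raises the weight of the best arm on the next. Inequality (12) measures how much of this gain the table can take back by fluctuating. Those losses telescope to a constant.

## V. Automata With the Optimal Order of Memory

To remove the extra factor $\ln K$, we test a held arm against a stored threshold, and learn the threshold with the automaton of Section IV.

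In the constructions of this section and the next, $1/\epsilon$ is an integer at least 50. The set of thresholds is

$$\Theta=\{-2\epsilon,-\epsilon,0,\epsilon,\dots,1\}.$$

### Definition

The *credit test* has a threshold $\theta\in\Theta$ and integer parameters $L\ge1$, $R\ge2$. Put $\kappa=\epsilon^3/256$. The credit takes values in a grid consisting of $0$ and the numbers $L(1+\kappa)^k$, $k$ an integer, from the largest that is at most $\kappa L$ to the smallest that is at least $8RL$. The grid has $O(\epsilon^{-3}\ln(R/\epsilon))$ points.

The credit starts at $L$, and the arm under test is played repeatedly. After an outcome $y$, let $x$ be the credit plus $y-\theta$. If $x<0$, the arm is released. Otherwise $x$ is truncated at the top of the grid and rounded at random, without bias, to a neighboring grid point. This is the new credit.

### Lemma 2

Run the test until release or until a fixed deadline.

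(a) The expected sum of $y-\theta$ over the trials of the test is at least $-2L$.

(b) Suppose the deadline is at most $RL$ trials away. Suppose also that, for each $\ell$ up to the deadline, the first $\ell$ values of $y-\theta$ for this arm sum to at least $\epsilon\ell-L/2$. Then the arm is never released, with probability at least $(4R)^{-\epsilon}$.

*Proof:* At release, define the credit to be $x$, which is at least $-1$. The credit minus the running sum of $y-\theta$ is a supermartingale starting at $L$. This proves (a).

For (b), divide time into epochs $k=0,1,\dots$, with epoch $k$ ending at trial $2^kL$. At most $\log_2(4R)$ epochs are needed, and each has $2^k<2R$. Call an epoch *quiet* as long as the rounding error accumulated within it has absolute value at most $\epsilon2^kL/4$.

Consider trial $\ell$, in epoch $k$, and suppose all epochs have been quiet so far. The total rounding error is at most $\epsilon2^{k-1}L\le\epsilon\ell+L/2$ in absolute value. Therefore $0\le x\le4\cdot2^kL$, and neither release nor truncation occurs.

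The point $x$ is within 2 of a grid point, and the grid spacing at $x$ is at most $4\kappa2^kL$. So the next rounding has variance at most $8\kappa2^kL$. Apply Kolmogorov's inequality to the error in the epoch, stopped when the epoch ceases to be quiet. Given that the earlier epochs were quiet, this one fails to be quiet with probability at most $128\kappa/\epsilon^2=\epsilon/2$. Since $1-\epsilon/2\ge2^{-\epsilon}$, (b) follows. ∎

### Definitions

A *player* is a finite-state procedure that starts afresh at the beginning of an interval of trials and chooses arms until the interval ends. A *nominator* does the same, and also names an arm at the end. We now describe a *stage*, which turns an old player and an old nominator into new ones for longer intervals.

The parameters are integers $\tau\ge1$ and $R\ge2$, and a number $\xi\le\epsilon$ whose reciprocal is an integer. By Theorem 2, there is an automaton for $|\Theta|+1$ arms that is $(\xi^8,q_0)$-good for some positive integer $q_0$ and has $\xi^{-O(1)}$ states. Call it the *selector*. Put

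$$C=\xi^{-2},\qquad \rho=\xi^7/10,\qquad Q=q_0\xi^{-6},\qquad L=4C\tau .$$

Note that $Q$ does not depend on $K$, $R$, or $\tau$.

Time is cut at random into *cells*, *segments*, and *blocks*. After each trial, the cell ends with probability $1/\tau$. If it does, the segment ends with probability $1/R$. If the segment ends, the block ends with probability $1/Q$. These tosses need no memory and are independent of everything else. The old procedures run on cells and the new ones on blocks.

*Routine $\theta$* runs on one segment and begins with no arm held. At the start of each cell, if no arm is held, it does one of two things.

- With probability $1-\rho$ it runs the old player on the cell.
- With probability $\rho$ it runs the old nominator on the cell. It then holds the nominated arm and begins a credit test on it, with parameters $\theta,L,R$.

A test lasts until release or the end of the segment. After a release, arm 1 is played for the rest of the cell. One further routine, *pass*, runs the old player on every cell of the segment.

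*The new player* starts the selector at the beginning of the block and lets it choose a routine for each segment. The outcome reported to the selector is a bit. This bit is 0 at the start of the segment, and each success sets it to 1 with probability $\beta=\xi/(CR\tau)$.

*The new nominator* chooses one of two modes with equal probability.

1. At the start of each cell, with probability $1/(QR)$, it erases its stored arm, runs the old nominator on the cell, and stores the result.
2. At the start of each segment, with probability $1/Q$, it erases its stored arm and runs routine $\theta$, with $\theta$ uniform on $\Theta$. It stores the arm held at the end of the segment, if there is one.

At other times it plays arm 1. At the end of the block it names the stored arm, or arm 1 if none is stored.

Neither new procedure stores an arm while an old procedure is running. Hence, if the old procedures have at most $m$ states each, the new ones have at most

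$$\xi^{-O(1)}(m+K\ln R) \tag{13}$$

states each. It is essential that the two terms in parentheses are added and not multiplied.

Call a cell *long* if its length exceeds $C\tau$ or the length of its segment exceeds $CR\tau$. Otherwise call it *short*. Call a block $I$ *regular* if

- $|I|\ge QR\tau/C$;
- it has at most $CQ$ segments and at most $CQR$ cells;
- long cells occupy at most a fraction $\xi$ of it.

For a given trial, the lengths of its cell and segment have means at most $2\tau$ and $2R\tau$. The numbers of segments and cells in its block have means at most $2Q$ and $2QR$. Its block is shorter than $QR\tau/C$ with probability at most $1/C$. So the trial lies in a long cell with probability at most $4/C$, and its block violates one of the first two conditions with probability at most $5/C$. A block that violates the third condition has length at most $1/\xi$ times that of its long cells. Consequently

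$$E[\text{total length of the irregular blocks contained in }[1,T]]\le9\xi T. \tag{14}$$

Now fix the table, a comparison arm $i^*$, and all boundaries, including any finer ones used by the old procedures. For a cell $c$, define:

- $M(c)$, the proportion of successes of $i^*$ on $c$;
- $G(c)$, equal to $M(c)$ minus the old player's expected proportion of successes on $c$;
- $p(c)$, the probability that the old nominator names $i^*$ when run on $c$.

Define $M(I),G(I),p(I)$ in the same way for a block and the new procedures. Let $\mathrm{av}$ denote the average over the cells of $I$, weighted by length.

Let $\theta(I)$ be the threshold in $(M(I)-3\epsilon,\,M(I)-2\epsilon]$. Let $f(c)$ be the probability that routine $\theta(I)$, run on the segment containing $c$, holds no arm at the start of $c$. Finally put

$$h=\mathrm{av}(1-f),\qquad s=\mathrm{av}\,|M(c)-M(I)| .$$

### Lemma 3

Let $I$ be regular. Then

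$$G(I)\le\mathrm{av}(G)+4\xi, \tag{15}$$

$$G(I)\le\mathrm{av}(fG)+3\epsilon h+s+6\xi. \tag{16}$$

Moreover, there is a set of short cells, called *safe*, which covers all but a fraction $(s+\xi)/\epsilon$ of $I$ and satisfies

$$\mathrm{av}(1_{\rm safe}fp)\le\frac{C^3(4R)^\epsilon}{\rho R}, \tag{17}$$

$$\mathrm{av}(1_{\rm short}\,p)\le A\,p(I),\qquad \mathrm{av}(1_{\rm safe}fp)\le A\,R^{\epsilon-1}p(I). \tag{18}$$

Here $A$ depends only on $\epsilon$ and $\xi$.

*Proof:* Every routine starts afresh on each segment. The successes and reported bits of all routines on all segments can therefore be drawn in advance, independently of the selector.

A segment with $X$ successes reports 1 with probability $1-(1-\beta)^X$. This is at most $\beta X$. It is at least $(1-\xi)\beta X$ if the segment has length at most $CR\tau$, and the other segments have total length at most $\xi|I|$. So the expected number of successes of the new player falls short of that of any fixed routine by at most

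$$2\xi|I|+(\xi^8CQ+q_0)/\beta\le4\xi|I|.$$

Comparison with *pass* proves (15).

Consider routine $\theta=\theta(I)$, run on every segment of $I$. Its expected time spent nominating is at most $\rho|I|$. Its expected number of tests is at most $\rho CQR\le\rho C^2|I|/\tau$. By Lemma 2(a), each test earns $\theta$ per trial, less at most $2L$, in expectation. A release in a short cell wastes at most $C\tau$ trials, and all releases in long cells together waste at most $\xi|I|$. These losses total at most $\rho(1+9C^3)|I|+\xi|I|\le2\xi|I|$. The routine's expected proportion of successes is thus at least

$$\mathrm{av}\big(f\,(M-G)+(1-f)\theta\big)-2\xi .$$

Since $\mathrm{av}((1-f)(M-\theta))\le3\epsilon h+s$, this proves (16).

For a trial $t$ in cell $c$, put $d_t=|M(c)-M(I)|$ if $c$ is short and $d_t=1$ if $c$ is long. The mean of $d$ over $I$ is at most $s+\xi$. Call $t$ *bad* if the mean of $d$ exceeds $\epsilon$ on some interval $[t,t']\subseteq I$. Choosing such intervals greedily from left to right covers the bad trials by disjoint intervals. Hence there are at most $(s+\xi)|I|/\epsilon$ bad trials. Call a cell safe if it contains a trial that is not bad. Safe cells are short, and they cover the stated fraction of $I$.

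Take the first $\ell$ trials after a safe cell, within its segment. The sum of $d$ over them is at most $\epsilon(\ell+C\tau)$. The number of successes of $i^*$ on them is at least $\ell M(I)-\sum d_t-C\tau$, where the last term allows for an incomplete short cell. Their sum of $y-\theta$ is therefore at least $\epsilon\ell-L/2$, and Lemma 2(b) applies.

The events that $i^*$ is nominated on $c$ and then held to the end of the segment are disjoint for different $c$. Thus, on each segment,

$$\Pr\{\text{routine }\theta(I)\text{ ends holding }i^*\}\ge\rho(4R)^{-\epsilon}\sum_{c\text{ safe in the segment}}f(c)p(c). \tag{19}$$

A short cell has weight at most $C^2/(QR)$ in $\mathrm{av}$. There are at most $CQ$ segments, and the left side of (19) is at most 1. This gives (17).

In mode 1, a given cell is the last one chosen with probability at least $4^{-C}/(QR)$. In mode 2, a given segment is the last one chosen, and uses $\theta(I)$, with probability at least $4^{-C}/(Q|\Theta|)$. With (19), these bounds give (18) for $A=4^{C+1}C^2|\Theta|/\rho$. ∎

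We shall use nested partitions in which the blocks of stage $j-1$ are the cells of stage $j$. Stage $j$ has $\tau=(QR)^{j-1}$, and the blocks of stage 0 are single trials. Choose a uniform trial in a block of the top stage, and let $I_j$ be the stage-$j$ block containing it. As $j$ decreases, $M(I_j)$ is a martingale with values in $[0,1]$. Orthogonality of its increments gives the estimate underlying [19]:

$$\sum_jE\,s(I_j)^2\le1. \tag{20}$$

### Theorem 3

There is an absolute constant $c$ such that $m^*(K,\epsilon)\le\epsilon^{-c}K\ln K$ for all $K\ge2$ and $0<\epsilon\le1/50$.

*Proof:* Take $\xi=\epsilon^2$, $N=\epsilon^{-4}$, and $R=\lceil(2C^3K/(\rho\epsilon))^2\rceil$. Let the old player always play arm 1, and let the old nominator name a uniformly random arm. The automaton chooses $j$ uniformly from $\{1,\dots,N\}$, once and for all. It then runs the new player with $\tau=(QR)^{j-1}$ on successive blocks. By (13), it has $\epsilon^{-O(1)}K\ln K$ states.

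Here $p(c)=1/K$, so (17) gives $\mathrm{av}(1_{\rm safe}f)\le\epsilon$ on a regular block. Since $G(c)\le1$, (16) becomes

$$G(I)\le4\epsilon+(s+\xi)/\epsilon+s+6\xi .$$

For the analysis, generate the partitions for all $N$ values of $j$ together, nested as above. By (20), the mean of $s$ over time and over $j$ is at most $N^{-1/2}=\epsilon^2$. Irregular blocks contribute at most $9\xi$ to the regret, by (14). The expected number of trials after the last complete top block is at most $(QR)^N$. Therefore

$$\mathrm{Reg}_T\le6\epsilon+16\epsilon^2+(QR)^N/T,$$

which is at most $8\epsilon$ for large $T$. Reducing $\epsilon$ by a constant factor completes the proof. ∎

## VI. Learning in Nearly Linear Time

The automaton of Theorem 3 needs many time scales, each separated from the next by a factor larger than $K$. Its learning time is therefore a high power of $K$. We now stack the stages, so that each performs only a small part of the search.

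The plan rests on the alternative in Lemma 3. Suppose $i^*$ is steady on a block. If routine $\theta(I)$ often holds an arm, it earns nearly as much as $i^*$ while doing so. If it seldom holds one, it makes many nominations, and the chance of naming $i^*$ grows by a factor of nearly $R$. The second case can occur only about $\log_RK$ times along the way from a single trial to the top block.

### Theorem 4

For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every $K\ge2$, some automaton with at most $C_\epsilon K\ln K$ states is $(\epsilon,\,C_\epsilon K^{1+\epsilon})$-good.

*Proof:* Again take $1/\epsilon$ to be an integer at least 50, and put

$$\eta=\frac\epsilon{10},\quad \sigma=\epsilon\eta,\quad D=\frac{\sigma^{-2}+\eta^{-1}}\epsilon,\quad B=\frac{3D}\epsilon,\quad \xi=\frac\epsilon B .$$

Then $B$ is an integer and $\xi\le\sigma$. The constants $Q$ and $A$ are now fixed. Let

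$$R=\max\{R_0,\ \lceil K^{1/((1-3\epsilon)B)}\rceil\},$$

where $R_0\ge4$ depends only on $\epsilon$ and will be chosen below.

At stage 0 the player plays arm 1 and the nominator names a uniform arm. Apply $B$ stages in succession, and run the final player on successive blocks of stage $B$. By (13), this automaton has at most $C_\epsilon K\ln K$ states.

Fix the boundaries, a block $I_B$ of stage $B$, and the best arm $i^*$ over $[1,T]$. Classify the regular blocks of stages $1,\dots,B$ as

- *rough*, if $s>\sigma$;
- *covered*, if $s\le\sigma$ and $h\ge\eta$;
- *open*, if $s\le\sigma$ and $h<\eta$.

Choose a uniform trial in $I_B$ and walk down the chain $I_B\supseteq\dots\supseteq I_0$. On leaving a covered block $I_j$, the walk *stops* with probability $1-f(I_{j-1})$. It *fails* if it reaches an irregular block or stage 0 without having stopped. Let $\pi(I)$ be the probability of failure for a walk begun at $I$.

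For a block of stage $j$,

$$G(I)\le6\xi j+4\epsilon(1-\pi(I))+\pi(I). \tag{21}$$

This follows by induction on $j$. For irregular blocks and at stage 0, $\pi=1$ and the claim is trivial. For rough and open blocks use (15) and $\pi(I)=\mathrm{av}(\pi)$. For covered blocks use (16), together with $\pi(I)=\mathrm{av}(f\pi)$ and $3\epsilon h+s\le4\epsilon h$.

It remains to bound $\pi(I_B)$. Call the chain *exceptional* if it contains an irregular block or a long cell. Let $n_1$ be the number of rough or covered blocks that the walk visits, and $n_2$ the number of open blocks.

By (20), the expected number of rough blocks is at most $\sigma^{-2}$. Each visit to a covered block stops the walk with probability at least $\eta$, so the expected number of such visits is at most $\eta^{-1}$. Hence

$$\Pr\{n_1>D\}\le\epsilon. \tag{22}$$

Put $\gamma=1/\log_2R$. For $0\le g\le1$, Hölder's inequality gives

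$$\mathrm{av}(gp^\gamma)\le(\mathrm{av}\,g)^{1-\gamma}(\mathrm{av}\,gp)^\gamma .$$

By (18), every regular block therefore satisfies

$$\mathrm{av}(1_{\rm short}\,p^\gamma)\le A^\gamma p(I)^\gamma. \tag{23}$$

On an open block, split $1_{\rm short}$ into $1_{\rm safe}f$ and a remainder. The remainder has average at most $h+(s+\xi)/\epsilon\le3\eta$. Applying the two parts of (18), and using $R^\gamma=2$, gives

$$\mathrm{av}(1_{\rm short}\,p^\gamma)\le A^\gamma\big(2^{\epsilon-1}+(3\eta)^{1-\gamma}\big)\,p(I)^\gamma. \tag{24}$$

As $R\to\infty$, the factor in (23) tends to 1, and the factor in (24) tends to $2^{\epsilon-1}+0.3\epsilon<2^{2\epsilon-1}$. Choose $R_0$ so that for $R\ge R_0$ these factors are at most $2$ and $2^{2\epsilon-1}$, respectively.

Along the walk, consider

$$p(I_j)^\gamma\,2^{(1-2\epsilon)n_2-n_1},$$

where the counts now include only the blocks already left. Set this quantity to zero after a stop, on entering a long cell, or on meeting an irregular block. By (23) and (24), it is a nonnegative supermartingale whose initial value is at most 1.

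Suppose the walk fails on a nonexceptional chain with $n_1\le D$. It has then reached stage 0, where $p=1/K$, and $n_1+n_2=B$. The supermartingale is at least

$$2^{-\log_RK+(1-2\epsilon)B-2D}\ge2^{\epsilon B-2D}=2^D .$$

This event therefore has probability at most $2^{-D}\le\epsilon$. With (22),

$$\pi(I_B)\le2\epsilon+\Pr\{\text{the chain is exceptional}\}. \tag{25}$$

Weight (21) and (25) by length, sum over the complete top blocks in $[1,T]$, and average over the boundaries. By (14) and the definition of regularity, exceptional chains contribute at most $10\xi B$ to the regret. The final incomplete block contributes at most $(QR)^B/T$. Thus

$$\mathrm{Reg}_T\le16\xi B+6\epsilon+(QR)^B/T=22\epsilon+(QR)^B/T .$$

Finally, $(QR)^B$ is at most $K^{1/(1-3\epsilon)}$ times a constant depending only on $\epsilon$. Reducing $\epsilon$ by a constant factor proves the theorem. ∎

### Remark

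Letting $\epsilon$ tend to zero sufficiently slowly with $K$ gives automata with $(1+o(1))\log_2K$ bits of memory whose regret is $o(1)$ after $K^{1+o(1)}$ trials. By Theorem 1, neither the leading constant in the memory nor the exponent in the time can be improved.

## VII. Conclusions

The following statements concern expected regret on tables fixed in advance, with randomization free of charge.

1) For each fixed $\epsilon\le1/50$, the memory needed for $K$ arms is of exact order $K\ln K$ states. The order is the same for independent coins and for arbitrary outcomes.

2) An automaton need not keep a pool of arms or compare two arms directly. One stored arm and a few small registers suffice.

3) For fixed $\epsilon$, the optimal order of memory is compatible with a learning time that is nearly linear in $K$.

4) The dependence on $\epsilon$ is not settled. The number of states per arm is at least of order $(\ln K)/\epsilon$ and, by Theorem 2, at most of order the square of this. We do not know whether the lower bound is attainable for all $K$ and $\epsilon$ at once. The constant $C_\epsilon$ in Theorem 4 is very large, and we do not know whether it can be made polynomial in $1/\epsilon$.

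## References

[1] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inform. Theory*, vol. IT-16, pp. 185–195, 1970.

[2] H. Robbins, "A sequential decision problem with a finite memory," *Proc. Natl. Acad. Sci.*, vol. 42, 1956.

[3] M. L. Tsetlin, "On the behavior of finite automata in random media," *Avtomatika i Telemekhanika*, vol. 22, pp. 1345–1354, 1961.

[4] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Stat.*, vol. 41, pp. 765–782, 1970.

[5] T. M. Cover, "A note on the two-armed bandit problem with finite memory," *Inform. and Control*, vol. 12, pp. 371–377, 1968.

[6] D. Liau, E. Price, Z. Song, and G. Yang, "Stochastic multi-armed bandits in constant space," *Proc. AISTATS*, 2018.

[7] X. Liu and J. Y. Halpern, "Bounded rationality in Las Vegas: Probabilistic finite automata play multi-armed bandits," arXiv:2006.16950, 2020.

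[8] J. Hannan, "Approximation to Bayes risk in repeated play," in *Contributions to the Theory of Games*, vol. 3, 1957.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, pp. 48–77, 2002.

[10] E. Meron and M. Feder, "Finite-memory universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[11] C.-J. Lu and W.-F. Lu, "Making online decisions with bounded memory," *Proc. ALT*, 2011.

[12] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," *Proc. STOC*, 2022.

[13] B. Peng and F. Zhang, "Online prediction in sub-linear space," *Proc. SODA*, 2023.

[14] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *Proc. FOCS*, 2023.

[15] X. Xu and Q. Zhao, "Memory-constrained no-regret learning in adversarial bandits," arXiv:2002.11804, 2020.

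[16] V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou, "Online learning with limited information in the sliding window model," arXiv:2601.03533, 2026.

[17] N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto, "Lookahead identification in adversarial bandits: Accuracy and memory bounds," arXiv:2603.00803, 2026.

[18] S. Xing, K. Wu, H. He, Y. Guo, and Y. Shi, "Agentic group evolution for frontier scientific discovery," arXiv:2612.00750, Appendix D, 2026.

[19] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Computation Theory*, vol. 5, 2013.

[20] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, vol. 46, pp. 190–223, 2017.

[21] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich, "From external to swap regret 2.0: An efficient reduction for large action spaces," *Proc. STOC*, 2024.

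[22] B. Peng and A. Rubinstein, "Fast swap regret minimization and applications to approximate correlated equilibria," *Proc. STOC*, 2024.

[23] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 369–373, 1984.

[24] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, pp. 840–842, 1978.

[25] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

[26] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
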